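# Global Alignment Guarantees via an Exact Rank Constraint, and Their Failure under the Nuclear Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary points of joint image alignment by rank-1 and sparse decomposition. Earlier guarantees for this formulation concern one linearized step. We treat the nonlinear problem over an arbitrary bounded range of misalignments. The scene is a monotone function of a stationary Gaussian field whose correlation decreases along rays. The images are occluded independently, at any rate below one. We prove that, as the images grow, all stationary points with gains in a compact positive set converge to the true alignment. This holds for any number of images, for homographies, and for multiple overlapping regions. With the $\ell_1$ loss and the correct gains, the true alignment is eventually the only stationary point. The nuclear norm relaxation lacks this property. Every scene in our class is arbitrarily close to another one in the class for which the relaxation has at least order $3^n/n$ misaligned strict local minima, given $n$ images without any occlusion.

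**Index Terms.** Image alignment, rank-1 and sparse decomposition, nuclear norm, optimization landscape, submodularity.

## I. Introduction

Joint alignment warps several images of a scene onto one canvas. Pixel-based methods do this by local descent on a nonconvex cost, so their reliability depends on where descent can stop. Li, Tofighi and Monga [1] stack the warped images as columns and fit a matrix of rank exactly one in the $\ell_1$ norm. On translated and randomly occluded images, they observe that this tolerates much larger displacements than RASL [2], which penalizes the nuclear norm instead.

We ask whether the two costs differ in their stationary points. *If a scene is easy to register in pairs, can adding images, or occluding them, create false alignments at which descent stops?*

### A. Related Previous Work

Recovery guarantees for low-rank alignment concern the problem obtained by linearizing the warps [1], [3], [4]. The theorem in [1] also requires the Jacobians of different images to span nearly orthogonal subspaces, whereas for aligned, uncorrupted images these subspaces coincide.

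Nonlinear results are available for two images and the squared loss. Lefébure and Cohen [5] analyze coarse-to-fine registration. Vural and Frossard [6], whose work is closest to ours in spirit, estimate the set of translations on which the cost increases along rays. Buchanan *et al.* [7] prove convergence for templates made of spikes. Gaussian scene models have been used to bound the accuracy of multi-image alignment [8]. Landscape results for robust PCA, such as [9], [10], involve no warps.

We use several known tools. Partial minimization preserves submodularity [11]. Expectations of submodular functions of Gaussian vectors are monotone in the correlations, by Müller and Scarsini's extension [13] of Slepian's inequality [12]. Our passage to finite images uses standard ideas about weakly convex functions [14], [15]. Our negative result is related to the discovery of Jozsa and Schlienz [17] that increasing all overlaps among three quantum states can increase their entropy.

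### B. Motivation and Contributions

A joint $\ell_1$ fit is not a sum of pairwise costs, so good behavior on pairs does not obviously extend to a batch. Our starting observation is that eliminating the background from a rank-1 fit with positive gains leaves a *submodular* function of the intensities at each pixel. Consequently no two images repel each other on average. Under the nuclear norm, the outer two of three collinear images can repel. Our contributions are as follows.

1. We prove that the rank-1 problem has asymptotically no misaligned stationary points, at any occlusion rate below one and without knowledge of the gains (Theorem 1). To our knowledge, this is the first global landscape guarantee for robust joint alignment.
2. We prove exact recovery of the warps from every initialization in the search range when the gains are known (Theorem 2).
3. We show that the nuclear norm relaxation has exponentially many spurious local minima on a dense set of the same scenes (Theorem 3).

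Section II formulates and analyzes the rank-1 problem, and Section III extends the analysis to multiple overlapping regions. Section IV treats the nuclear norm, and Section V concludes. The lemmas are proved in the supplementary document that follows the references.

## II. Stationary Points of Rank-1 and Sparse Alignment

**Notation.** $|\cdot|$ is the Euclidean norm. On matrices, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the spectral and nuclear norms, while $\|\cdot\|_{\ell_1}$ and $\|\cdot\|_{\ell_\infty}$ act entrywise. The standard basis vectors are $\mathbf e_i$. We write $\vee$ and $\wedge$ for the entrywise maximum and minimum. A function $H$ is *submodular* if its *defect*
$$H(z)+H(z')-H(z\vee z')-H(z\wedge z')$$
is always nonnegative.

### A. Alignment Model and Problem Formulation

The canvas is the grid $\{1,\dots,T\}^2$, with $m=T^2$ pixels. Let $\tau_i^*$ be the true warp of image $I_i$, and put $Y_i=I_i\circ\tau_i^*$ for $i=1,\dots,n$, where $n\ge2$. We write a candidate warp as $\tau_i^*$ composed with a residual warp
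$$u(p;\theta_i)=T\,w(p/T;\theta_i/T),\qquad\theta_i\in\mathbb R^d .$$
Here $w$ is $C^2$ near $[0,1]^2\times\{0\}$ and $w(\xi;0)=\xi$. Let $J(\xi)\in\mathbb R^{2\times d}$ be its derivative in the parameter at $0$. Homographies correspond to
$$w(\xi;P,v,q)=\frac{\xi+P\xi+v}{1+q^\top\xi}.$$

Thus $\theta_i$ is measured in pixels, and $\theta=0$ is the true alignment. We fix $\theta_1=0$ to remove the common warp. The search range $\Theta\ni0$ is a compact convex set of any size, independent of $T$. The gains range over a compact set $\mathcal G\subset(0,\infty)^n$.

The data matrix is $\mathbf D(\theta)_{pi}=Y_i(u(p;\theta_i))$. Writing the rank-1 component as $bg^\top$, we minimize
$$f(b,g,\theta)=\frac1m\sum_{p,i}\rho\big(\mathbf D(\theta)_{pi}-b_pg_i\big)\tag{1}$$
over $b\in\mathbb R^m$, $g\in\mathcal G$ and $\theta\in\Theta$. The loss $\rho$ is even, convex and Lipschitz, and vanishes only at $0$. The absolute value gives the cost in [1]. The Huber loss gives the penalty function in [1] after the sparse component is eliminated.

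Eliminating $b$ leads to
$$\Psi_g(y)=\min_{\beta\in\mathbb R}\sum_i\rho(y_i-g_i\beta),\qquad F_T(g,\theta)=\frac1m\sum_p\Psi_g\big(\mathbf D(\theta)_{p,:}\big).$$
The function $\Psi_g(y)$ is convex and Lipschitz in $y$, and continuous in $(g,y)$.

### B. Iterative Linearization

Let $\ell_\theta(b,g,\theta')$ be (1) with $\mathbf D(\theta')$ replaced by its first-order expansion at $\theta$. It is convex in $(b,\theta')$. Let $K_T$ be the least constant such that
$$|f(b,g,\theta')-\ell_\theta(b,g,\theta')|\le K_T|\theta'-\theta|^2\tag{2}$$
for all arguments.

We call $(b,g,\theta)$ *stationary* if $(b,\theta)$ minimizes $\ell_\theta(\cdot,g,\cdot)$ over $\mathbb R^m\times\Theta$. Equivalently, no feasible direction in $(b,\theta)$ decreases $f$ to first order. No condition is placed on $g$. All local minimizers of (1), and all fixed points of iterative linearization, are stationary. By (2), a stationary point satisfies
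$$F_T(g,\theta')\ge F_T(g,\theta)-K_T|\theta'-\theta|^2\qquad\text{for all }\theta'\in\Theta.\tag{3}$$

Stationary points can be found by the prox-linear method [16]. Fix $g$ and $\mu>K_T$, and iterate
$$(b^{k+1},\theta^{k+1})\in\arg\min_{b,\ \theta\in\Theta}\ \ell_{\theta^k}(b,g,\theta)+\mu|\theta-\theta^k|^2.\tag{4}$$
By (2), each step lowers $F_T$ by at least $(\mu-K_T)|\theta^{k+1}-\theta^k|^2$, so the steps tend to zero. The iterates are bounded. Any limit point $(b,\theta)$ minimizes $\ell_\theta+\mu|\cdot-\theta|^2$, and is therefore stationary by convexity.

### C. Landscape Analysis

We model the aligned images as
$$Y_i(x)=A_i(x)\,h_i(Z(x))+N_i(x),\qquad x\in\mathbb R^2 .$$
Here $Z$ is the scene, $h_i$ is the camera response, $A_i$ is a visibility mask, and $N_i$ contains occluders and noise. For the scene we assume:

- **A.1** $Z$ is a centered stationary Gaussian field with unit variance, $C^2$ paths and a spectral density.
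- **A.2** Its covariance $R$ satisfies $t^\top\nabla R(t)<0$ for all $t\ne0$.

Examples include Gaussian, smooth Matérn and power-law covariances $(1+|t|^2)^{-s}$, together with their anisotropic versions. A nonzero exponential polynomial vanishes only on a null set. Hence, by A.1, the values and gradients of $Z$ at distinct points are jointly nondegenerate.

For the cameras, the corruptions and the motion model we assume:

- **A.3** Each $h_i$ is $C^2$, with $h_i'>0$, $h_i(-\infty)=0$, and $h_i,h_i',h_i''$ bounded.
- **A.4** The pairs $(A_i,N_i)$ are bounded, stationary, mixing $C^2$ fields, independent of each other and of $Z$, with $A_i\ge0$. The suprema of their first two derivatives over the unit disc are square integrable. The support of $(A_i(0),N_i(0))$ contains $(1,0)$.
- **A.5** If $J(\cdot)v$ vanishes on a nonempty open set, then $v=0$.

Translations, affine maps and homographies satisfy A.5. Occlusion by smooth Poisson blobs of any density satisfies A.4. The corruptions need not be sparse, centered or of random sign.

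For $t=(t_1,\dots,t_n)\in(\mathbb R^2)^n$, define
$$\mathcal E(g,t)=\mathbb E\,\Psi_g\big(Y_1(t_1),\dots,Y_n(t_n)\big),\qquad F(g,\theta)=\int_{[0,1]^2}\mathcal E\big(g,(J(\xi)\theta_i)_i\big)\,d\xi .$$
The key step is the following monotonicity property.

**Lemma 1.** *Let $g\in(0,\infty)^n$. If the $t_i$ are not all equal, then $s\mapsto\mathcal E(g,st)$ has a strictly positive derivative on $(0,\infty)$. If they are all equal, it is constant. Moreover, $\mathcal E(g,-t)=\mathcal E(g,t)$.*

A second lemma connects $F$ with finite images.

**Lemma 2.** *(a) Let $\mathcal K$ be a compact metric space. Let $X_p\in C([0,1]^2\times\mathcal K)$ be a fixed measurable function of the fields shifted by $p\in\mathbb Z^2$, with $\mathbb E\sup|X_0|<\infty$. For each polygon $\Omega\subset[0,1]^2$, almost surely*
$$\frac1m\sum_{p\in T\Omega}X_p(p/T,\kappa)\to\int_\Omega\mathbb EX_0(\xi,\kappa)\,d\xi\quad\text{uniformly in }\kappa\in\mathcal K.$$
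*(b) Almost surely, $F_T\to F$ uniformly on $\mathcal G\times\Theta$, and $K_T\le K$ for all large $T$, where $K$ is deterministic.*

**Theorem 1.** *Assume A.1–A.5. Almost surely, for every $\varepsilon>0$ and all sufficiently large $T$, every stationary point of (1) satisfies $|\theta|<\varepsilon$.*

*Proof.* Work on the event of Lemma 2(b). If the claim fails, then along a sequence $T\to\infty$ there are stationary points whose gains and warps converge to some $(g,\theta)$ with $\theta\ne0$. Apply (3) with the warp parameters multiplied by $1-s$, and pass to the limit. This gives
$$F(g,\theta)-F(g,(1-s)\theta)\le Ks^2|\theta|^2,\qquad0<s<1.\tag{5}$$

Since $\theta_1=0$, A.5 shows that the points $J(\xi)\theta_i$ are not all equal for $\xi$ in a set of positive area. By Lemma 1 and Fatou's lemma,
$$\liminf_{s\downarrow0}\frac{F(g,\theta)-F(g,(1-s)\theta)}s\ \ge\ \int\frac{d}{dr}\Big|_{r=1}\mathcal E\big(g,(rJ(\xi)\theta_i)_i\big)\,d\xi\ >\ 0 .$$
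This contradicts (5). ∎

With the correct gains, the error vanishes at a finite image size. Call a point *clean* in image $i$ if $A_i=1$ and $N_i=0$ in a neighborhood of it.

**Theorem 2.** *Assume A.1–A.5, and let $\rho=|\cdot|$, $h_i=g_ih$ and $\mathcal G=\{g\}$. Suppose that in each image the origin is clean with positive probability. Then almost surely, for all large $T$, the only stationary warp in $\Theta$ is $\theta=0$. In particular, (4) converges to the true alignment from every starting point in $\Theta$.*

*Proof.* Let $\Psi_g'(y;\cdot)$ be the directional derivative of $\Psi_g$, and set
$$\dot Y_p(\xi,v)=\big(\nabla Y_i(p)^\top J(\xi)v_i\big)_i .$$
By (2) and convexity,
$$F_T(g,\theta)\ge F_T(g,0)+\sigma_T(\theta)-K_T|\theta|^2,\tag{6}$$
where
$$\sigma_T(v)=\frac1m\sum_p\Psi_g'\big(Y(p);\dot Y_p(p/T,v)\big).$$

The function $\sigma_T$ is positively homogeneous. By Lemma 2(a), it converges uniformly on the sphere $\{|v|=1,\ v_1=0\}$ to a continuous limit $\sigma$. By dominated convergence, $\sigma(v)$ is the directional derivative of $F(g,\cdot)$ at $0$. Since $F(g,\cdot)$ is even, so is $\sigma$, and hence
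$$2\sigma(v)=\int\mathbb E\big[\Psi_g'(Y(0);\dot Y_0(\xi,v))+\Psi_g'(Y(0);-\dot Y_0(\xi,v))\big]\,d\xi .$$
The bracket is nonnegative by convexity.

With positive probability, and independently of $Z$, the origin is clean in every image. On this event $Y(0)$ is a multiple of $g$. Since $\Psi_g$ is a seminorm with kernel $\mathbb Rg$, the bracket then equals
$$2h'(Z(0))\,\Psi_g\big((g_i\nabla Z(0)^\top J(\xi)v_i)_i\big).$$
As $v_1=0$, this vanishes only if $\nabla Z(0)^\top J(\xi)v_i=0$ for all $i$. By A.5 and the nondegeneracy of $\nabla Z(0)$, it is therefore almost surely positive for $\xi$ in a set of positive area.

It follows that $\sigma>0$ on the sphere. So there is $c>0$ such that $\sigma_T(\theta)\ge c|\theta|$ for large $T$. If $\theta$ is stationary, then (6), together with (3) at $\theta'=0$, gives $c|\theta|\le2K|\theta|^2$. Theorem 1 excludes $|\theta|\ge c/(2K)$, so $\theta=0$. ∎

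**Remark.** Theorem 1 allows wrong gains and different nonlinear camera responses. The rank-1 model may fit poorly, and yet its stationary warps are correct.

### D. Relationship to Pairwise Registration

For two translated images, the limiting cost is a smooth function of $R(\theta_2)$ when $\theta_2\neq 0$. If $R$ is isotropic, its radial derivative is negative near $0$. So A.2 can fail only if this derivative vanishes somewhere, and then the pairwise cost has a misaligned critical point. Hence, for isotropic scenes, A.2 is necessary as well as sufficient: *the limiting rank-1 cost has no misaligned critical points for any batch exactly when it has none for a pair.*

## III. Bundle Alignment over Multiple Overlapping Regions

In a panorama, different parts of the canvas are seen by different images. Following [1], we take predetermined regions and impose a separate rank-1 constraint on each. Let $\Omega_r\subset[0,1]^2$ be finitely many disjoint polygons of positive area. Let $\mathcal I_r$ index the images that see $\Omega_r$. The cost is
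$$\frac1m\sum_r\sum_{p\in T\Omega_r}\sum_{i\in\mathcal I_r}\rho\big(\mathbf D(\theta)_{pi}-b_pg_{r,i}\big),\tag{7}$$
with all gains in a fixed compact subset of $(0,\infty)$. Join two images if they share a region.

**Corollary 1.** *If this graph is connected, Theorems 1 and 2 hold for (7), with $g_{r,i}=g_i$ in Theorem 2.*

*Proof.* Inequalities (2), (3) and (6), and Lemma 2, apply region by region. Each region contributes a nonnegative amount to the radial derivative in Theorem 1 and to $\sigma$ in Theorem 2. If $\theta\ne0$, connectivity and $\theta_1=0$ give a region $r$ and indices $i,j\in\mathcal I_r$ with $\theta_i\ne\theta_j$. By A.5, $J(\xi)\theta_i\ne J(\xi)\theta_j$ on a subset of $\Omega_r$ of positive area. The contribution of this region is therefore strictly positive in both proofs. ∎

## IV. Comparison with the Convex Relaxation

### A. Spurious Local Minima of the Nuclear Norm

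RASL minimizes over the warps the cost
$$V_T(\theta)=\min\big\{\|\mathbf L\|_*+\lambda\|\mathbf S\|_{\ell_1}:\ \mathbf L+\mathbf S=\mathbf D(\theta)\big\}.$$
Write $\lambda=\gamma/\sqrt{mn}$. For $\gamma\le1$, the trivial solution $\mathbf L=0$ is optimal. The customary choice $\lambda=1/\sqrt m$ corresponds to $\gamma=\sqrt n$.

We take the most favorable setting: translations only, and $Y_i=Y:=h(Z)$ for every $i$.

**Theorem 3.** *Let $R_0$ satisfy A.1 and A.2, let $h$ satisfy A.3, and let $\varepsilon>0$. There are a covariance $R$ satisfying A.1 and A.2 with $\sup|R-R_0|<\varepsilon$, distinct points $x_1^*=0,x_2^*,x_3^*$, and a constant $\gamma_*$ with the following property.*

*For every $n=3k$ and every $\gamma>\gamma_*$, almost surely for all large $T$, the cost $V_T$ has at least*
$$\frac{n!}{3\,(k!)^3}\asymp\frac{3^n}{n}$$
*strict local minimizers that are not global. At each of them, the images form three groups of size $k$, whose displacements converge to $x_1^*,x_2^*,x_3^*$.*

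The customary $\lambda$ is covered once $n>\gamma_*^2$. Theorems 1 and 2 apply to the very same images.

The construction starts with three images. For $x=(x_1,x_2,x_3)$, define
$$\mathbf G(x)_{jl}=\mathbb E\,Y(x_j)Y(x_l),\qquad\mathcal N(x)=\operatorname{tr}\mathbf G(x)^{1/2}.$$
For distinct points, $\mathbf G(x)$ is nonsingular.

**Lemma 3.** *There is a covariance $R$ satisfying A.1 and A.2, with $\sup|R-R_0|<\varepsilon$, such that $\mathcal N$ restricted to $x_1=0$ has a critical point $x^*$ with distinct entries and positive definite Hessian.*

*Proof of Theorem 3.* Take $R$ and $x^*$ from Lemma 3. Divide the images into three labeled groups of size $k$, with image 1 in the first. There are $n!/(3(k!)^3)$ ways to do this. Let $j(i)$ be the group of image $i$, and let $\mathbf E\in\{0,1\}^{3\times n}$ be the membership matrix.

Choose a leader in each group, with image 1 leading the first. Write $\theta_i=x_{j(i)}+v_i$, where $x_1=0$ and $v_i=0$ for the leaders. We show that the groups stay in place and that they do not split.

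*Step 1: intact groups.* Let $\mathbf M(x)\in\mathbb R^{m\times3}$ have columns $M_j=(Y(p+x_j))_p$, with Jacobians $\dot M_j\in\mathbb R^{m\times2}$. Put
$$\mathbf G_T=\mathbf M^\top\mathbf M/m,\qquad\mathcal N_T=\operatorname{tr}\mathbf G_T^{1/2},\qquad\mathbf U=\mathbf M\mathbf G_T^{-1/2}.$$
Apply Lemma 2(a) to the entries of $\mathbf G_T$ and their derivatives. It shows that $\mathcal N_T\to\mathcal N$ in $C^2$ near $x^*$. So $\mathcal N_T$, restricted to $x_1=0$, has a strict local minimizer tending to $x^*$.

For $v=0$ we have $\mathbf D=\mathbf M\mathbf E$, and the choice $\mathbf S=0$ gives
$$V_T/\sqrt{mk}\le\mathcal N_T(x).\tag{8}$$

Since $h$ is bounded, $\|\mathbf U\|_{\ell_\infty}\le C_0$ near $x^*$ for large $T$, where $C_0$ depends only on $R$ and $h$. Set $\gamma_*=\sqrt3\,C_0$.

*Step 2: a dual bound.* If $\|\Lambda\|_2\le1$ and $\|\Lambda\|_{\ell_\infty}\le\lambda$, then $V_T(\theta)\ge\langle\Lambda,\mathbf D(\theta)\rangle$. The matrix $\Lambda_0=\mathbf U\mathbf E/\sqrt{mk}$ has spectral norm 1 and entries of magnitude at most $\gamma_*/\sqrt{mn}$. We have $\nabla_j\mathcal N_T=\dot M_j^\top U_j/m$, so Taylor expansion gives
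$$\frac{\langle\Lambda_0,\mathbf D(\theta)\rangle}{\sqrt{mk}}=\mathcal N_T(x)+\frac1k\sum_i\nabla_{j(i)}\mathcal N_T(x)^\top v_i+O(|v|^2).\tag{9}$$
Here and below, the remainder is uniform for large $T$, by Lemma 2(a). In particular, equality holds in (8).

*Step 3: the cost of splitting.* Suppose $v\ne0$. Choose $i$ maximizing $|v_i|$, let $l$ be the leader of its group $j$, and put $\hat v=v_i/|v_i|$. Define
$$\mathbf P=\mathbf I-\mathbf U\mathbf U^\top/m,\qquad\omega=\mathbf P\operatorname{sgn}(\mathbf P\dot M_j\hat v),\qquad\Lambda_1=\frac{\kappa}{\sqrt m}\,\omega(\mathbf e_i-\mathbf e_l)^\top .$$
Then $|\omega|\le\sqrt m$ and $\|\omega\|_{\ell_\infty}\le1+3C_0$. The row and column spaces of $\Lambda_1$ are orthogonal to those of $\Lambda_0$. So $\Lambda_0+\Lambda_1$ satisfies both dual constraints if
$$\kappa=\min\Big\{\frac1{\sqrt2},\ \frac{\gamma-\gamma_*}{\sqrt n\,(1+3C_0)}\Big\}.$$
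Furthermore,
$$\frac{\langle\Lambda_1,\mathbf D(\theta)\rangle}{\sqrt{mk}}=\frac{\kappa|v_i|}{\sqrt k}\cdot\frac{\|\mathbf P\dot M_j\hat v\|_{\ell_1}}m+O(|v|^2).\tag{10}$$

To bound this from below, consider the seminorm
$$(y,z)\mapsto\|\dot M_jy-\mathbf Mz\|_{\ell_1}/m\qquad\text{on }\mathbb R^2\times\mathbb R^3.$$
By Lemma 2(a), it converges to $\mathbb E\,|\nabla Y(x_j)^\top y-\sum_{j'}z_{j'}Y(x_{j'})|$, uniformly on the unit sphere and for $x$ near $x^*$. The limit is a norm, by nondegeneracy and $h'>0$. Since $\mathbf P\dot M_j\hat v$ has the form $\dot M_j\hat v-\mathbf Mz$, the quantity $\|\mathbf P\dot M_j\hat v\|_{\ell_1}/m$ is bounded below by a positive constant.

*Step 4: conclusion.* All three gradients $\nabla_j\mathcal N$ vanish at $x^*$, the first by translation invariance. So for $x$ close enough to $x^*$ and $T$ large, the linear term in (10) dominates the one in (9). For small $v$ and some $c>0$, we obtain
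$$V_T(\theta)/\sqrt{mk}\ge\mathcal N_T(x)+c|v| .$$
With (8), this shows that the local minimizer from Step 1 is a strict local minimizer of $V_T$. It is not global, because
$$\limsup_T V_T(0)/\sqrt{mk}\le\sqrt{\operatorname{tr}\mathbf G(x^*)}<\mathcal N(x^*).\qquad∎$$

**Remark.** The proof is unchanged if the columns of $\mathbf D$ are normalized as in [2], because the normalizing factors, suitably scaled, converge in $C^2$ to a constant.

### B. Limitations and Future Work

Our results are asymptotic, and we give no bound on the required image size. The corruptions must be independent across images, which excludes a moving object visible in several of them. We recover the warps only, not the gains or the occluded background. The algorithmic statement concerns (4), not the inner alternating scheme of [1].

Theorem 3 applies to a dense set of scenes, not to every scene. Its basins may be small, and $\gamma_*$ may be large. It would be interesting to know whether Lemma 1 holds for non-Gaussian scenes such as the dead leaves model.

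## V. Conclusion

For the scenes considered here, the exact rank-1 constraint carries the good behavior of pairwise registration over to any number of occluded images, because its cost is submodular in the intensities. The nuclear norm can trap images in misaligned groups even when they are free of corruption. The exact constraint and its relaxation therefore differ in their landscapes, whatever solver is used.

## References

[1] Y. Li, M. Tofighi and V. Monga, "Robust alignment for panoramic stitching via an exact rank constraint," *IEEE Trans. Image Process.*, 2019.

[2] Y. Peng, A. Ganesh, J. Wright, W. Xu and Y. Ma, "RASL: Robust alignment by sparse and low-rank decomposition for linearly correlated images," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2012.

[3] A. Ganesh, K. Min, J. Wright and Y. Ma, "Principal component pursuit with reduced linear measurements," arXiv:1202.6445.

[4] J. Wright, A. Ganesh, K. Min and Y. Ma, "Compressive principal component pursuit," arXiv:1202.4596.

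[5] M. Lefébure and L. D. Cohen, "Image registration, optical flow and local rigidity," *J. Math. Imaging Vis.*, 2001.

[6] E. Vural and P. Frossard, "Analysis of descent-based image registration," *SIAM J. Imaging Sci.*, 2013.

[7] S. Buchanan, J. Yan, E. Haber and J. Wright, "Resource-efficient invariant networks: Exponential gains by unrolled optimization," arXiv:2203.05006.

[8] C. Aguerrebere, M. Delbracio, A. Bartesaghi and G. Sapiro, "Fundamental limits in multi-image alignment," arXiv:1602.01541.

[9] S. Fattahi and S. Sojoudi, "Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis," *J. Mach. Learn. Res.*, 2020.

[10] P. Gong, L. Lai and J. Ma, "Certifying optimality in nonconvex robust PCA," arXiv:2601.21333.

[11] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, 1978.

[12] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell Syst. Tech. J.*, 1962.

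[13] A. Müller and M. Scarsini, "Some remarks on the supermodular order," *J. Multivariate Anal.*, 2000.

[14] D. Davis and D. Drusvyatskiy, "Graphical convergence of subgradients in nonconvex optimization and learning," *Math. Oper. Res.*, 2022.

[15] D. Davis, D. Drusvyatskiy, K. J. MacPhee and C. Paquette, "Subgradient methods for sharp weakly convex functions," *J. Optim. Theory Appl.*, 2018.

[16] D. Drusvyatskiy and C. Paquette, "Efficiency of minimizing compositions of convex functions and smooth maps," *Math. Program.*, 2019.

[17] R. Jozsa and J. Schlienz, "Distinguishability of states and von Neumann entropy," *Phys. Rev. A*, 2000.

[18] U. Krengel, *Ergodic Theorems*. De Gruyter, 1985.

[19] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. Springer, 2007.

# Supplementary Document

## VI. Proof of the Key Monotonicity Step

For $S\subset\{1,\dots,n\}$, let $y_S$ be $y$ with its entries outside $S$ set to zero. Note that $\rho$ is strictly increasing on $[0,\infty)$.

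**Lemma 4.** *For $g\in(0,\infty)^n$, the function $\Psi_g$ is submodular. If $y\in(0,\infty)^n$ and both $S$ and $S^c$ are nonempty, then*
$$\Psi_g(y)<\Psi_g(y_S)+\Psi_g(y_{S^c}).$$

*Proof.* Let $\beta$ and $\beta'$ be minimizers for $y$ and $y'$, with $\beta\ge\beta'$ without loss of generality. Use $\beta$ for $y\vee y'$, and $\beta'$ for $y\wedge y'$. If $y_i\ge y_i'$, the two residuals at index $i$ are unchanged. Otherwise the new residuals are $y_i'-g_i\beta$ and $y_i-g_i\beta'$. They lie between the old ones and have the same sum, so their total loss is no larger by convexity. This proves submodularity.

For the strict inequality, let $\beta_1$ and $\beta_2$ be minimizers for $y_S$ and $y_{S^c}$. Both are nonnegative, and we may assume $\beta_1\le\beta_2$.

If $\beta_2=0$, the right side equals $\sum_i\rho(y_i)$. Any small $\beta>0$ gives a smaller loss for $y$.

If $\beta_2>0$, use $\beta_2$ for $y$. The terms with $i\notin S$ also appear in $\Psi_g(y_{S^c})$. For $i\in S$ we have $-g_i\beta_2<y_i-g_i\beta_2\le y_i-g_i\beta_1$, and hence
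$$\rho(y_i-g_i\beta_2)<\rho(-g_i\beta_2)+\rho(y_i-g_i\beta_1).$$
These two terms appear in $\Psi_g(y_{S^c})$ and $\Psi_g(y_S)$, respectively. Summing over $i$ proves the claim. ∎

*Proof of Lemma 1.* Let $x_1,\dots,x_q$ be the distinct values among the $t_i$, with $t_i=x_{j(i)}$. By A.4, the joint law of the pairs $(A_i(st_i),N_i(st_i))$ does not depend on $s$. Therefore $\mathcal E(g,st)=\mathbb EH(X)$, where $X$ is a centered Gaussian vector with covariance $\Sigma(s)_{jl}=R(s(x_j-x_l))$ and
$$H(z)=\mathbb E\,\Psi_g\Big(\big(A_i(0)h_i(z_{j(i)})+N_i(0)\big)_i\Big).$$
This proves evenness, and constancy when $q=1$. From now on let $q\ge2$.

The function $H$ is bounded and continuous. Each entry of the argument of $\Psi_g$ is a nondecreasing function of one coordinate of $z$, so the map from $z$ to that argument commutes with $\vee$ and $\wedge$. By Lemma 4, the function inside the expectation is submodular, and so is $H$.

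We claim that some defect of $H$ is positive. Take $z=(0,-L,\dots,-L)$ and $z'=(-L,0,\dots,0)$. Put $S=\{i:j(i)=1\}$ and $y_i=h_i(0)$. When every $(A_i(0),N_i(0))$ equals $(1,0)$, the defect inside the expectation tends, as $L\to\infty$, to
$$\Psi_g(y_S)+\Psi_g(y_{S^c})-\Psi_g(y)>0 .$$
Fix $L$ so that this defect is positive. By continuity, it remains positive when all pairs are near $(1,0)$, an event of positive probability by A.4. It is nonnegative otherwise. This proves the claim.

Now fix $s>0$, and choose $\epsilon>0$ with $\Sigma(s)-\epsilon\mathbf I\succ0$. Let $H_\epsilon$ be the convolution of $H$ with the $N(0,\epsilon\mathbf I)$ density. It is smooth and submodular, and has bounded derivatives. In particular, $\partial_j\partial_lH_\epsilon\le0$ for $j\ne l$.

Each defect of $H_\epsilon$ is a Gaussian average of translated defects of $H$. These are continuous and nonnegative, so the claim gives a positive defect of $H_\epsilon$. Thus $H_\epsilon$ is not a sum of univariate functions, and some mixed derivative $\partial_j\partial_lH_\epsilon$ is negative on an open set.

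Let $\varphi$ be the $N(0,\Sigma(s)-\epsilon\mathbf I)$ density, so that $\mathcal E(g,st)=\int H_\epsilon\varphi$. The identity $\partial\varphi/\partial\Sigma_{jl}=\partial_j\partial_l\varphi$ for $j<l$, followed by integration by parts, gives
$$\frac d{ds}\mathcal E(g,st)=\sum_{j<l}(x_j-x_l)^\top\nabla R\big(s(x_j-x_l)\big)\int\varphi\,\partial_j\partial_lH_\epsilon .$$
Every first factor is negative by A.2. Every integral is nonpositive, and at least one is negative. ∎

## VII. Analysis of Finite Images

*Proof of Lemma 2.* (a) By the Riemann–Lebesgue lemma, $R(t)\to0$ as $|t|\to\infty$, so the Gaussian field $Z$ is mixing. Independent mixing fields are jointly mixing, and hence ergodic under $\mathbb Z^2$.

The multiparameter ergodic theorem [18, Ch. 6] states that averages of an integrable stationary ergodic array over the dilates of a rectangle $[0,a_1]\times[0,a_2]$ converge almost surely to its mean. By inclusion–exclusion, the same holds for any axis-parallel rectangle in $[0,1]^2$.

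Let $\omega_p(\delta)$ be the modulus of continuity of $X_p$. Then $\mathbb E\omega_0(\delta)\to0$ as $\delta\to0$, by dominated convergence. Divide $[0,1]^2$ into small squares and choose a finite net of $\mathcal K$, so that rounding to centers and net points moves $(\xi,\kappa)$ by at most $\delta$. In each square, apply the ergodic theorem to the finitely many rounded values of $X_p$, to $\omega_p(\delta)$, and to $\sup|X_p|$.

The limit superior of the uniform error is then at most $2\mathbb E\omega_0(\delta)+2v_\delta\,\mathbb E\sup|X_0|$, where $v_\delta$ is the area of the squares meeting $\partial\Omega$. Let $\delta\to0$ along a sequence.

(b) Uniformly on $\Theta$ and the canvas, $u(p;\theta_i)=p+J(p/T)\theta_i+O(1/T)$, and the first two derivatives of $u$ in $\theta_i$ are bounded. Choose a radius $r_0$ exceeding all these displacements, and put
$$B_p=\max_i\sup_{|x-p|\le r_0}\big(|\nabla Y_i(x)|+\|\nabla^2Y_i(x)\|_2\big).$$
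Suprema of continuous Gaussian fields over compact sets have all moments [19, Ch. 2]. With A.3 and A.4, this gives $\mathbb EB_0<\infty$.

Taylor's theorem gives $K_T\le Cm^{-1}\sum_pB_p$ for a constant $C$, and the right side converges by (a). Replacing $u(p;\theta_i)$ by $p+J(p/T)\theta_i$ changes $F_T$ by at most $CT^{-1}m^{-1}\sum_pB_p$, which tends to zero. Finally, apply (a) to
$$X_p(\xi,g,\theta)=\Psi_g\big((Y_i(p+J(\xi)\theta_i))_i\big).\qquad∎$$

## VIII. Construction of the Spurious Minimizers

*Proof of Lemma 3.* Let $\Gamma(r)=\mathbb Eh(X)h(X')$ for standard normal variables $X,X'$ with correlation $r$. This function is smooth on $(-1,1)$. Its derivative $\Gamma'(r)=\mathbb Eh'(X)h'(X')$ is positive and continuous on $[-1,1]$. Since $\mathbf G_{jl}=\Gamma(R(x_j-x_l))$, the function $\mathcal N$ is a smooth function $\nu(r_{12},r_{23},r_{13})$ of the three correlations wherever they are nondegenerate.

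*Step 1: the outer images repel.* Consider $x=(0,a,2a)$ under $R_0$, and put $c_j=\Gamma(R_0(ja))$ for $j=0,1,2$. The vector $(1,0,-1)$ is an eigenvector of $\mathbf G$ with eigenvalue $c_0-c_2$. On its orthogonal complement, $\mathbf G$ has trace $2c_0+c_2$ and determinant
$$\Delta=c_0(c_0+c_2)-2c_1^2>0 .$$
Hence
$$\mathcal N=\sqrt{c_0-c_2}+W,\qquad W=\big(2c_0+c_2+2\sqrt\Delta\big)^{1/2}.$$
By symmetry, $\partial\nu/\partial r_{12}=\partial\nu/\partial r_{23}=:-\alpha$ at this point. Put $\beta=\partial\nu/\partial r_{13}$. Differentiating gives
$$\alpha=\frac{\Gamma'(R_0(a))\,c_1}{W\sqrt\Delta}>0,\qquad\beta=\Gamma'(R_0(2a))\left[\frac{1+c_0/\sqrt\Delta}{2W}-\frac1{2\sqrt{c_0-c_2}}\right].$$

Let $\mathbf Q=-\nabla^2R_0(0)\succ0$, and put $q=\tfrac12\Gamma'(1)\,a^\top\mathbf Qa$. As $a\to0$, we have $c_j=c_0-j^2q+o(q)$. Thus $\Delta=o(q)$ while $c_0-c_2\sim4q$, and so $\beta/\alpha\to1/2$.

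Since $\nabla R_0(t)=-\mathbf Qt+o(|t|)$, the vector
$$e=\frac\beta\alpha\nabla R_0(2a)-\nabla R_0(a)$$
is $o(|a|)$. We may therefore fix $a\ne0$ such that
$$|e|<-a^\top\nabla R_0(a)/|a| .\tag{11}$$

*Step 2: a bump that cancels $e$.* Let $\chi$ be the autocorrelation of a smooth, compactly supported, nonzero, radially nonincreasing function, normalized so that $\chi(0)=1$. Then $\chi(t)=\phi(|t|)$ is radially nonincreasing, and it is the covariance of a smooth Gaussian field with a spectral density.

We claim that there are $\delta>0$ and $v_0\in\mathbb R^2$ with
$$\delta\nabla\chi(v_0)=e,\qquad\nabla^2\chi(v_0)\prec0,\qquad\delta\sup|\nabla\chi|<-a^\top\nabla R_0(a)/|a| .\tag{12}$$
If $e=0$, take $v_0=0$ and $\delta$ small. Otherwise, let $r_*$ be the first radius at which $|\phi'|$ is maximal. By the mean value theorem, there are radii $r<r_*$, arbitrarily close to $r_*$, with $\phi''(r)<0$ and $\phi'(r)<0$. Take
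$$v_0=-re/|e|,\qquad\delta=|e|/|\phi'(r)| .$$
The Hessian at $v_0$ has the negative eigenvalues $\phi''(r)$ and $\phi'(r)/r$. The last condition in (12) follows from (11) when $r$ is close to $r_*$.

*Step 3: the perturbed scene.* For small $\eta>0$, put $a_\eta=a-\eta v_0$ and
$$R_\eta(t)=\frac{R_0(t)+\eta\delta\Big[2\chi\big(\tfrac t\eta\big)+\chi\big(\tfrac{t-a_\eta}\eta\big)+\chi\big(\tfrac{t+a_\eta}\eta\big)\Big]}{1+2\eta\delta}.$$
The bracket is the covariance of $X(x/\eta)+X((x+a_\eta)/\eta)$, where $X$ is a Gaussian field with covariance $\chi$. We have thus added a faint texture that repeats at offset $a_\eta$.

For small $\eta$, the three bumps have disjoint supports, so $R_\eta(0)=1$ and A.1 holds. The central bump is nonincreasing along rays. Near $\pm a$, the last condition in (12) keeps the radial derivative negative. So A.2 holds too. Clearly $R_\eta\to R_0$ uniformly as $\eta\to0$.

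*Step 4: the local minimum.* Write $x_2-x_1=a+\eta z_1$ and $x_3-x_2=a+\eta z_2$. Under $R_\eta$,
$$R_\eta(a+\eta z_j)=R_0(a)+\eta\big[\nabla R_0(a)^\top z_j+\delta\chi(v_0+z_j)-2\delta R_0(a)\big]+o(\eta),$$
$$R_\eta(2a+\eta z_1+\eta z_2)=R_0(2a)+\eta\big[\nabla R_0(2a)^\top(z_1+z_2)-2\delta R_0(2a)\big]+o(\eta).$$
The remainders are $o(\eta)$ in $C^2$ on bounded sets of $z$.

Let $\nu_0$ be the value of $\nu$ in Step 1. By the chain rule, in $C^2$ on bounded sets,
$$\frac{\mathcal N-\nu_0}\eta\ \longrightarrow\ \text{const}+\alpha\sum_{j=1}^2\big[e^\top z_j-\delta\chi(v_0+z_j)\big].$$
By (12), the limit has a critical point at $z=0$ with positive definite Hessian. Such a point persists under $C^2$-small perturbations. Taking $R=R_\eta$ with $\eta$ small completes the proof. ∎

**Remark.** The construction works for every spacing $a$ that satisfies (11), and this spacing need not be small. For example, let $h$ be the normal distribution function, so that $\Gamma(r)=\frac14+\frac1{2\pi}\arcsin\frac r2$. Take $R_0(t)=e^{-|t|^2/2}$ and $|a|=1/2$. The formulas of Step 1 give $\beta/\alpha\approx0.154$, and the two sides of (11) are approximately $0.348$ and $0.441$. The outer groups are then trapped about one correlation length apart.
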